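# Exact local minimization of truncated Huber loss SVM in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Shao proposed the support vector machine with truncated Huber loss, $L_{th}$-SVM, and proved that their algorithm $L_{th}$-ADMM reaches a local minimizer provided that it converges. We show that this proviso can fail, and we give a working set method that needs no such assumption. For all data and every starting point, the method stops at an exact local minimizer that is no worse than the start. With $m$ samples and Huber parameter $\delta$, it revises the set of outliers at most $8m^2/\delta$ times, whatever the dimension, the penalty parameter and the scale of the data. It can be implemented in time polynomial in the input length and $1/\delta$. The same task is PLS-complete when $\delta>0$ is written in binary, and strongly NP-hard for the ramp loss $\delta=0$.

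**Keywords:** Truncated Huber loss; P-stationary point; Working set; Finite termination; Computational complexity

## 1. Introduction

The support vector machine (SVM) of Cortes and Vapnik [1] classifies data by a hyperplane $\langle w,x\rangle+b=0$. Given $m\ge2$ samples $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, indexed by $[m]:=\{1,\dots,m\}$, its soft-margin form penalizes the residuals
$$h_i(w,b):=1-y_i(\langle w,x_i\rangle+b).$$
A bounded loss limits the influence of outliers, at the price of a nonconvex training problem.

### 1.1. Truncated Huber loss SVM

For $\delta\in(0,2)$, let
$$\varphi(t):=\begin{cases}0,&t\le0,\\ t^2/(2\delta),&0<t<\delta,\\ t-\delta/2,&t\ge\delta,\end{cases}\qquad \ell_{th}(t):=\min\{\varphi(t),1\}.$$
Truncation begins at $\tau:=1+\delta/2$. The $L_{th}$-SVM of Wang and Shao [2], with penalty parameter $\gamma>0$, is
$$\min_{w,b}\ F(w,b):=\frac12\|w\|^2+\gamma\sum_{i=1}^m\ell_{th}(h_i(w,b)).\tag{1}$$

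Theorem 4.3 of [2] says that if the $L_{th}$-ADMM sequence converges, then its limit is a P-stationary point and a local minimizer. It does not establish convergence, bound the number of iterations or control the final objective value. The last point matters because the constant classifier $(w,b)=(0,2)$ is a local minimizer for every dataset. We therefore study the following task.

> **(LM)** Given the data, $\gamma$, $\delta$ and a point $(w^0,b^0)$, find a local minimizer $(w^*,b^*)$ of (1) with $F(w^*,b^*)\le F(w^0,b^0)$.

### 1.2. Contributions

(C1) We show that a sample near the truncation point always allows a decrease of $\gamma\delta/(8m)$ by moving the bias alone (Lemma 3.1). This gives optimality conditions with a proximal parameter independent of the features (Theorem 3.1).

(C2) Our main result is a working set method that solves (LM) exactly within an explicit number of iterations, with no assumption on the data (Theorem 4.1). For each fixed $\delta$, (LM) is solvable in polynomial time (Theorem 4.2).

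(C3) We show that $L_{th}$-ADMM can cycle, both in its default setting and for arbitrarily large penalties, so a change of algorithm is necessary (Proposition 5.1). Our range of proximal parameters is optimal up to a constant (Proposition 5.2).

(C4) We prove that (LM) is PLS-complete for binary $\delta>0$ and strongly NP-hard for $\delta=0$ (Theorem 5.1).

### 1.3. Organization

Section 2 reviews earlier work. Section 3 derives the optimality conditions, and Section 4 presents the algorithm and its analysis. Section 5 contains the examples and hardness results, and Section 6 concludes. All proofs are in the Appendix.

## 2. Related work

The closest guarantees for bounded losses fall into two groups.

- **Multiplier methods.** The working set ADMM of [2] follows the one for the $0/1$ loss [3]. Its recent analogue for a hybrid truncated loss still assumes convergence of the iterates [4, Theorem 6]. The global results of [5,6] use full row rank conditions, which fail for a data matrix with $m>n+1$.
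- **Methods based on convex pieces.** These include difference-of-convex algorithms [7,8] and the homotopy method of Suzumura et al. [9]. The latter paper characterizes local optimality for robust SVM and shows that reassigning a sample on the truncation boundary gives a strict improvement. Enumerating the pieces is polynomial in fixed dimension [10,11].

To our knowledge, neither group gives a polynomial bound for (LM) when $n$ is part of the input.

Several of our tools have precedents. Lemma 3.1 is a quantitative counterpart of the observation in [9], and resembles the single-point moves of Hartigan's $k$-means method [12]. Our Newton step is of the kind used for convex SVMs in [13,14]. Proving exact termination by passing through finitely many scales is in the spirit of [15]. Hardness of testing local minimality for piecewise affine functions is known, see [16], and the device of making the origin either the only local minimizer or not one at all comes from [17].

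## 3. Optimality conditions of $L_{th}$-SVM

Throughout, denote
$$R:=\max_i\|x_i\|,\qquad K:=1+\frac{\gamma mR^2}{\delta},\qquad \eta:=\frac{\delta}{8m}.$$
The function $\varphi$ is convex, $0\le\varphi'\le1$, and $\varphi'$ is $1/\delta$-Lipschitz.

### 3.1. Convex pieces and slacks

For a set $S\subseteq[m]$ of samples treated as inliers, define the convex function
$$F_S(w,b):=\frac12\|w\|^2+\gamma\sum_{i\in S}\varphi(h_i(w,b))+\gamma(m-|S|),$$
and let $f_S(w):=\min_bF_S(w,b)$. This minimum is attained: $F_S(w,\cdot)$ is coercive if $S$ contains both labels, and otherwise the sum vanishes on a half-line. The *slacks* of $S$ at $(w,b)$ are
$$\sigma_i:=1-\varphi(h_i)\quad(i\in S),\qquad \sigma_i:=\varphi(h_i)-1\quad(i\notin S).$$
We have $F\le F_S$, with equality exactly where all slacks are nonnegative. In particular, equality holds at $(w,b)$ for the set $S(w,b):=\{i:h_i(w,b)<\tau\}$.

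**Lemma 3.1** (*Exchange lemma*). *Let $b$ minimize $F_S(w,\cdot)$, and suppose that $\sigma_i\le2\eta$ at $(w,b)$. Then the symmetric difference $S':=S\triangle\{i\}$ satisfies*
$$f_{S'}(w)\le f_S(w)-\gamma\eta.$$

### 3.2. First-order optimality conditions

**Definition 3.1** (*P-stationary point* [2]). A point $(w^*,b^*)$ with residual vector $h^*$ is P-stationary with parameter $\kappa>0$ if there is $\alpha\in\mathbb R^m$ such that $w^*+\sum_i\alpha_iy_ix_i=0$, $\sum_i\alpha_iy_i=0$, and $h_i^*\in\operatorname{prox}_{\kappa\gamma\ell_{th}}(h_i^*-\kappa\alpha_i)$ for every $i$. The last condition means
$$\gamma\ell_{th}(h_i^*+t)+\alpha_it+\frac{t^2}{2\kappa}\ge\gamma\ell_{th}(h_i^*)\quad\text{for all }t\in\mathbb R.\tag{2}$$

Every P-stationary point is a local minimizer [2, Theorem 3.2]. The converse in [2, Theorem 3.1] assumes that no residual equals $\tau$. This assumption is not needed.

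**Theorem 3.1** (*Necessary and sufficient conditions*).

*(i) Suppose that $(w^*,b^*)$ minimizes $F_S$ and has all slacks at least $\sigma>0$. Then it is P-stationary for every $0<\kappa\le2\sigma/\gamma$, and*
$$F(w,b)\ge F(w^*,b^*)+\tfrac12\|w-w^*\|^2\quad\text{whenever }\|h(w,b)-h^*\|_\infty\le\sigma.\tag{3}$$

*(ii) A point is a local minimizer of (1) if and only if it minimizes some $F_S$ with all slacks positive.*

*(iii) Every global minimizer is P-stationary for all $0<\kappa\le\delta/(2\gamma m)$.*

## 4. Fast algorithm

Lemma 3.1 does not require $w$ to be optimal. We can therefore interleave exchanges with inexpensive descent steps on $f_S$.

### 4.1. Working set

Let $b_S(w)$ be the minimizer of $F_S(w,\cdot)$ nearest to zero, and put
$$h^S(w):=h(w,b_S(w)),\qquad g_S(w):=w-\gamma\sum_{i\in S}\varphi'(h_i^S(w))y_ix_i.$$

**Lemma 4.1** (*Elimination of the bias*). *For all $w,w'\in\mathbb R^n$,*
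$$\|h^S(w')-h^S(w)\|_\infty\le2R\|w'-w\|,\tag{4}$$
$$\tfrac12\|w'-w\|^2\le f_S(w')-f_S(w)-\langle g_S(w),w'-w\rangle\le\tfrac K2\|w'-w\|^2.\tag{5}$$

Hence $f_S$ has gradient $g_S$ and a unique minimizer $w_S$. By (5), the gap $\Delta_S(w):=f_S(w)-f_S(w_S)$ satisfies
$$\tfrac12\|w-w_S\|^2\le\Delta_S(w)\le\tfrac K2\|w-w_S\|^2,\qquad \tfrac1{2K}\|g_S(w)\|^2\le\Delta_S(w)\le\tfrac12\|g_S(w)\|^2.\tag{6}$$

The *working set* at $w$ is $J:=\{i\in S:0<h_i^S(w)<\delta\}$. Let $\bar x$ be the mean of the $x_i$ over $J$, with $\bar x:=0$ if $J=\emptyset$. The *Newton point* is
$$\widehat w:=w-H^{-1}g_S(w),\qquad H:=I+\frac\gamma\delta\sum_{i\in J}(x_i-\bar x)(x_i-\bar x)^\top.\tag{7}$$
Its error is controlled by a quantity that takes only finitely many values.

**Lemma 4.2** (*Error of the Newton point*). *For each $S$ there is a function $d_S:\mathbb R^n\to[0,\infty)$, taking at most $2m$ positive values, such that*
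$$d_S(w)\le2R\|w-w_S\|,\qquad\|\widehat w-w_S\|\le\frac{2\gamma mR}{\delta}\,d_S(w).$$

### 4.2. Exchange–Newton framework

Fix $\theta\in(0,1]$. A *descent step* from $w$ produces any point $w^+$ with
$$f_S(w^+)\le f_S(\widehat w),\qquad\Delta_S(w^+)\le(1-\theta)\Delta_S(w).\tag{8}$$
The *basic rule* takes whichever of $\widehat w$ and $w-g_S(w)/K$ has the smaller value of $f_S$. By (5) and (6), it satisfies (8) with $\theta=1/K$.

**Algorithm 1** (*Exchange–Newton method for* (LM)).

If $F(w^0,b^0)>\gamma m$, replace $(w^0,b^0)$ by $(0,0)$. Set $S:=S(w^0,b^0)$ and call $S$ unlocked. For $k=0,1,\dots$, do the following.

1. Compute $b_S(w^k)$, the gradient $g^k:=g_S(w^k)$, and the slacks of $S$ at $(w^k,b_S(w^k))$.
2. If $S$ is unlocked and some $\sigma_i\le2\eta$, make an *exchange step*: put $S':=S\triangle\{i\}$, replace $S$ by $S(w^k,b_{S'}(w^k))$, set $w^{k+1}:=w^k$, and begin the next iteration.
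3. If $2R\|g^k\|\le\eta$, lock $S$ permanently. If $g^k=0$, return $(w^k,b_S(w^k))$.
4. Obtain $w^{k+1}$ from $w^k$ by a descent step.

### 4.3. Convergence and complexity analysis

**Theorem 4.1** (*Unconditional exact termination*). *Let the data, $\gamma>0$, $\delta\in(0,2)$ and the starting point be arbitrary, and put*
$$T:=\left\lceil\frac3\theta\ln\frac{16Km}{\delta}\right\rceil.$$
*Algorithm 1 makes at most $8m^2/\delta$ exchange steps and stops at an index*
$$k\le\Big(\frac{8m^2}{\delta}+2m+1\Big)(T+1).$$
*Its output solves (LM), satisfies (3) with $\sigma=\delta/(8m)$, and is P-stationary for every $0<\kappa\le\delta/(4\gamma m)$.*

Different descent steps give bounds in different models of computation.

**Theorem 4.2** (*Polynomial complexity*).

*(i) With the basic rule, one iteration costs*
$$O\big(mn+m\log m+\min\{n,|J|\}^2\max\{n,|J|\}\big)$$
*arithmetic operations. For fixed $\gamma,\delta$ and real features in $[-1,1]$, the algorithm stops after $O(m^3n\log(mn))$ iterations.*

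*(ii) For arbitrary real data, (LM) can be solved with a number of arithmetic operations, comparisons and square roots that is polynomial in $m$, $n$, $1/\delta$ and $\log K$.*

*(iii) For rational input, (LM) can be solved with at most $8m^2/\delta+1$ convex quadratic programs, in time polynomial in the input length and $1/\delta$.*

Apart from one sorting term, the cost in (i) has the same form as that of an $L_{th}$-ADMM iteration [2, Remark 4.1].

## 5. Examples and hardness results

### 5.1. Cycling of $L_{th}$-ADMM

Let $\nu$ be the ADMM penalty, $\kappa=1/\nu$, $\mu$ the dual step size, and $G$ the matrix with rows $y_ix_i^\top$. Suppose that $\delta+\kappa\gamma<2$. Away from ties in the proximal operator, the iteration of [2] is
$$\begin{aligned}
s&=h(w,b)-\kappa\alpha,\qquad J=\{i:0<s_i<\tau+\kappa\gamma/2\},\qquad h_i^+=\operatorname{prox}_{\kappa\gamma\ell_{th}}(s_i),\\
w^+&=(I+\nu G_J^\top G_J)^{-1}\nu G_J^\top(\mathbf 1-h^+-by-\kappa\alpha)_J,\\
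b^+&=\langle y,\mathbf 1-Gw^+-h^+-\kappa\alpha\rangle/m,\\
\alpha_J^+&=\alpha_J+\mu\nu\,(h^+-h(w^+,b^+))_J,\qquad\alpha_i^+=0\quad(i\notin J).
\end{aligned}\tag{9}$$
Here $h_i^+=s_i-\kappa\gamma$ if $\delta+\kappa\gamma<s_i<\tau+\kappa\gamma/2$. We take the upper threshold in $J$ from the proximal formula [2, (12)]. The definition preceding [2, (23)] prints $1+\kappa\gamma/2$ instead, and part (i) below holds under either reading.

**Proposition 5.1.** *Let $n=1$, $\gamma=1$ and $\delta=0.2$.*

*(i) Take the four samples $x_i\in\{\pm2,\pm7\}$ with $y_i=\operatorname{sign}x_i$. With the default setting of [2], namely $\nu=\sqrt2$, $\mu=1.618$ and the zero start, $w^k$ alternates between two distinct values.*

*(ii) There is a dataset of six samples on which, for every $\nu\ge2$ and $\mu>1/2$, iteration (9) has a cycle of length two containing no local minimizer.*

### 5.2. Sharpness of the proximal parameter

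The range of $\kappa$ in Theorem 4.1 is optimal up to a factor of $16$.

**Proposition 5.2.** *Let $\gamma=1$ and $\delta\in(0,2)$. For every sufficiently large odd $m$, there are samples in $[-1,1]$ and a starting point such that no point with $F\le F(w^0,b^0)$ is P-stationary with any $\kappa\ge4\delta/m$.*

### 5.3. Effect of $\delta$

For $\delta=0$ we put $\varphi(t)=t_+:=\max\{t,0\}$, so that $\ell_{th}$ is the ramp loss. PLS denotes the class of polynomial local search problems [20].

**Theorem 5.1** (*Hardness for small $\delta$*). *Consider (LM) with rational input.*

*(i) If $\delta>0$ is part of the input and is written in binary, then (LM) is PLS-complete.*

*(ii) If $\delta=0$, then (LM) is strongly NP-hard.*

*Both statements hold even for $\gamma=1$ and $R\le1$.*

Consequently, $1/\delta$ cannot be replaced by $\log(1/\delta)$ in Theorem 4.2(iii), unless every problem in PLS is solvable in polynomial time.

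## 6. Conclusion

The conditional convergence theorem for $L_{th}$-SVM can be replaced by unconditional, exact termination in polynomial time. The reason is that moving the unpenalized bias has curvature at most $\gamma m/\delta$ on every dataset. Theorem 5.1 shows that the quadratic part of the loss is essential to this tractability. Our results are worst-case bounds. We do not claim that the iteration count is optimal, and we have not compared the method numerically with existing solvers.

## Appendix. Proofs of all theorems

We repeatedly use one fact, valid also for $\delta=0$. If $F=F_S$ at a local minimizer of $F$, then that point is a local minimizer of the convex majorant $F_S$, and hence a global minimizer of $F_S$.

### A.1. Proof of Lemma 3.1

Since $\partial_bF_S(w,b)=0$, we have
$$F_{S'}(w,b)=f_S(w)+\gamma\sigma_i,\qquad|\partial_bF_{S'}(w,b)|=\gamma\varphi'(h_i).$$
The function $\partial_bF_{S'}(w,\cdot)$ is $\gamma m/\delta$-Lipschitz. One gradient step in $b$ therefore gives
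$$f_S(w)-f_{S'}(w)\ge\gamma\Big(\frac{\delta\varphi'(h_i)^2}{2m}-\sigma_i\Big).$$
Put $q:=(1-\varphi(h_i))_+$. Because $\delta/2<1$,
$$\tfrac\delta2\varphi'(h_i)^2=\min\{\varphi(h_i),\delta/2\}\ge\tfrac\delta2(1-q).$$
It thus suffices to show that $4\eta(1-q)-\sigma_i\ge\eta$. Note that $\eta<1/8$.

- If $q=0$, the left side is at least $2\eta$.
- If $q>0$ and $i\in S$, then $q=\sigma_i\le2\eta<1/4$, so the left side is at least $3\eta-2\eta$.
- If $q>0$ and $i\notin S$, then $\sigma_i=-q$, so the left side is at least $4\eta$. □

### A.2. Proof of Theorem 3.1

(i) Put $\alpha_i:=-\gamma\varphi'(h_i^*)$ for $i\in S$ and $\alpha_i:=0$ otherwise. The two equations of Definition 3.1 express $\nabla F_S(w^*,b^*)=0$. We check (2) on both branches of $\ell_{th}=\min\{\varphi,1\}$.

For $i\in S$, the branch $\varphi$ follows from convexity, and on the constant branch
$$\gamma+\alpha_it+\frac{t^2}{2\kappa}\ge\gamma-\frac{\kappa\gamma^2}2\ge\gamma\varphi(h_i^*).$$
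For $i\notin S$, the constant branch is immediate, and since $\varphi$ is $1$-Lipschitz,
$$\gamma\varphi(h_i^*+t)+\frac{t^2}{2\kappa}\ge\gamma\varphi(h_i^*)-\frac{\kappa\gamma^2}2\ge\gamma.$$
On the region in (3), all slacks stay nonnegative, so $F=F_S$ there. Inequality (3) then follows from $\nabla F_S(w^*,b^*)=0$ and the convexity of $F_S-\frac12\|w\|^2$.

(ii) Sufficiency follows from (3). Conversely, a local minimizer minimizes $F_S$ for $S=S(w^*,b^*)$. If some $h_i^*=\tau$, then it also minimizes $F_{S\cup\{i\}}$. This is impossible, because the two derivatives in $b$ differ by $\pm\gamma$. Hence all slacks are positive.

(iii) At a global minimizer, Lemma 3.1 and $F\le F_{S'}$ force all slacks of $S(w^*,b^*)$ to exceed $2\eta$. Now apply (i). □

### A.3. Proof of Lemma 4.1

The derivative $\partial_bF_S(w,b)$ is a sum of continuous nondecreasing functions of the numbers $\langle w,x_i\rangle+b$. Let $r:=R\|w'-w\|$. If $\partial_bF_S(w,b)=0$, then
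$$\partial_bF_S(w',b-r)\le0\le\partial_bF_S(w',b+r).$$
So every optimal bias for $w$ lies within $r$ of an optimal bias for $w'$, and conversely. The two intervals of optimal biases therefore have the same infinite endpoints, and their finite endpoints differ by at most $r$. As $b_S$ is the median of the two endpoints and zero, $|b_S(w')-b_S(w)|\le r$. This proves (4).

The gradient of $F_S$ at $(w,b_S(w))$ is $(g_S(w),0)$. Convexity of $F_S-\frac12\|w\|^2$ gives the lower bound in (5). The upper bound follows from $f_S(w')\le F_S(w',b_S(w))$, since $\nabla_wF_S(\cdot,b)$ is $K$-Lipschitz. □

### A.4. Proof of Lemma 4.2

Write $h:=h^S(w)$ and $h^*:=h^S(w_S)$. For $i\in S$, let $I_i$ be $(-\infty,0]$, $[0,\delta]$ or $[\delta,\infty)$, according as $h_i\le0$, $i\in J$ or $h_i\ge\delta$. Define
$$d_S(w):=\max_{i\in S}\operatorname{dist}(h_i^*,I_i),$$
with value zero if $S=\emptyset$. Every positive value of $d_S$ is one of the numbers $|h_i^*|$ and $|h_i^*-\delta|$, which do not depend on $w$. Since $h_i\in I_i$, (4) gives $d_S(w)\le2R\|w-w_S\|$.

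Checking the three types of interval shows that
$$\varphi'(h_i^*)-\varphi'(h_i)=\frac{\mathbf 1_{i\in J}}\delta(h_i^*-h_i)+\xi_i,\qquad|\xi_i|\le\frac{d_S(w)}\delta.$$
Optimality of the two biases gives $\sum_{i\in S}y_i\varphi'(h_i)=\sum_{i\in S}y_i\varphi'(h_i^*)=0$. Together with $g_S(w_S)=0$, this yields
$$g_S(w)=w-w_S+\gamma\sum_{i\in S}\big(\varphi'(h_i^*)-\varphi'(h_i)\big)y_i(x_i-\bar x).$$
Now $y_i(h_i^*-h_i)=\langle w-w_S,x_i\rangle+b_S(w)-b_S(w_S)$ and $\sum_{i\in J}(x_i-\bar x)=0$. Hence
$$g_S(w)=H(w-w_S)+\gamma\sum_{i\in S}\xi_iy_i(x_i-\bar x).$$
The bound on $\|\widehat w-w_S\|$ follows from (7), $H\succeq I$ and $\|x_i-\bar x\|\le2R$. □

### A.5. Proof of Theorem 4.1

*Step 1: exchanges.* Let $V_k:=f_S(w^k)$, where $S$ is the set at the start of iteration $k$. Since $F(0,0)\le\gamma m$, the initialization ensures that $V_0$ is at most $\gamma m$ and at most the objective value of the given start. A descent step does not increase $V_k$. After an exchange step, Lemma 3.1 gives
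$$V_{k+1}\le F(w^k,b_{S'}(w^k))\le f_{S'}(w^k)\le V_k-\gamma\eta.$$
As $V_k\ge0$, the number $E$ of exchanges is at most $m/\eta=8m^2/\delta$.

*Step 2: locking.* By the choice of $T$,
$$(1-\theta)^T\le\Big(\frac\delta{16Km}\Big)^3\le(16K)^{-3}.$$
We always have $\Delta_S(w^k)\le V_k\le\gamma m$. After $T$ consecutive descent steps, (6) and (8) therefore give
$$4R^2\|g^k\|^2\le8KR^2\gamma m(1-\theta)^T\le\frac{\delta^4}{512Km^3}\le\eta^2.$$
If $S$ is still unlocked, this iteration either makes an exchange or locks $S$. Thus locking occurs at an index $k_0\le E(T+1)+T$.

At that index all slacks exceed $2\eta$. By (4) and (6),
$$\|h^S(w_S)-h^S(w^{k_0})\|_\infty\le2R\|g^{k_0}\|\le\eta.$$
So all slacks at $(w_S,b_S(w_S))$ exceed $\eta$. In particular, $F=F_S\le V_0$ at this point, and Theorem 3.1(i) gives all the properties claimed for the output. It remains to show that the algorithm reaches $w_S$.

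*Step 3: exact termination.* From $k_0$ on, $S$ is fixed. As long as the algorithm runs, Lemma 4.2, (6) and (8) give
$$\begin{aligned}
d_S(w^{k+T+1})^2&\le8R^2\Delta_S(w^{k+T+1})\le8R^2(1-\theta)^T\Delta_S(\widehat w^{\,k})\\
&\le16K(K-1)^2(1-\theta)^Td_S(w^k)^2\le\frac{d_S(w^k)^2}{256}.
\end{aligned}$$
The function $d_S$ has at most $2m$ positive values. Unless the algorithm has already stopped, $d_S(w^k)=0$ for some $k\le k_0+2m(T+1)$. Then $\widehat w^{\,k}=w_S$, and (8) forces $w^{k+1}=w_S$. The algorithm thus stops at $w_S$, at an index at most
$$k_0+2m(T+1)+1\le(E+2m+1)(T+1).\qquad\square$$

### A.6. Proof of Theorem 4.2

(i) The function $\partial_bF_S(w,\cdot)$ is monotone and piecewise linear with at most $2m$ breakpoints. Sorting them gives $b_S(w)$, $f_S(w)$ and $g_S(w)$ in $O(mn+m\log m)$ operations. We solve (7) directly if $n\le|J|$, and by the Sherman–Morrison–Woodbury formula otherwise. For features in $[-1,1]$ and fixed $\gamma,\delta$, we have $K=O(mn)$. Apply Theorem 4.1 with $\theta=1/K$.

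(ii) We use the ellipsoid method, or bisection if $n=1$. For a convex function bounded in absolute value by $B$ on a Euclidean ball, $t$ steps find a point whose value is within $2Be^{-t/(2n^2)}$ of the minimum over the ball [18, Theorem 2.4]. Each step uses at most one value and one gradient, and $O(n^2)$ further operations.

By (6), the ball with center $w$ and radius $\|g_S(w)\|$ contains $w_S$, and on this ball
$$0\le\Delta_S\le2K\|g_S(w)\|^2\le4K^2\Delta_S(w).$$
The method is unaffected by adding a constant to $f_S$, so $\lceil2n^2\ln(16K^2)\rceil$ steps halve the gap. Taking the better of the resulting point and $\widehat w$ gives (8) with $\theta=1/2$. Apply Theorem 4.1.

(iii) Since $\varphi(t)=\min_u\{u^2/(2\delta)+(t-u)_+\}$, minimizing $F_S$ is a convex quadratic program. Rational convex quadratic programs can be solved exactly in polynomial time [19]. Take $w^+:=w_S$ in (8). Each descent step is then followed by an exchange or by termination, so there are at most $E+1$ of them. Every iterate is the initial point or some $w_S$, and hence has polynomial length. □

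### A.7. Proof of Proposition 5.1

In both parts the data and the iterates are invariant under $(x,y)\mapsto(-x,-y)$, so $b^k=0$ throughout.

(i) Initially $s=\mathbf 1$ and $\delta+\kappa<1$. Thus $J=[4]$, $h^1=(1-\kappa)\mathbf 1$, and
$$w^1=\frac{18}{1+106\sqrt2},\qquad\alpha_i^1=\mu\nu(|x_i|w^1-\kappa).$$
In the next iteration, $s_i=1+\mu\kappa-(1+\mu)|x_i|w^1$. This lies in $(1.51,1.53)$ for $|x_i|=2$ and in $(-0.05,-0.03)$ for $|x_i|=7$. Since $\tau+\kappa/2<1.46$, the working set is empty. Hence $(w^2,b^2,\alpha^2)=0$, and the iteration repeats.

(ii) Take $(0.45,1)$ and $(-0.45,-1)$, each with multiplier $-1$. Add two copies each of $(-0.2,1)$ and $(0.2,-1)$. In each pair of copies, give one the multiplier $0$ and the other $-\mu$. Start at $(w,b)=(1/2,0)$.

The three types of sample have $s_i=0.775+\kappa$, $s_i=1.1$ and $s_i=1.1+\mu\kappa$. The first two values lie in $(0.2+\kappa,\,1.1+\kappa/2)$, and the third lies above this interval. Hence $G_J^\top\mathbf 1=0.9-0.4=w$, and (9) gives
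$$(1+\nu G_J^\top G_J)w^+=\nu G_J^\top G_Jw+G_J^\top\mathbf 1.$$
So $w^+=w$. The multipliers $-1$ are unchanged, while $0$ and $-\mu$ are interchanged. This is a cycle of length two. Four residuals at $(1/2,0)$ equal $\tau$, so this point is not a local minimizer by Theorem 3.1(ii). □

### A.8. Proof of Proposition 5.2

Let $m=2M+1$ with $M\ge2$, and put $t_0:=2M/(2M+\delta)$ and $a:=\delta/(2t_0)$. Take $M$ copies each of $(1,1)$ and $(-1,-1)$, and a last sample $(-a,1)$. For large $M$ we have $a<1$. The unique minimizer of $F_{[2M]}$ is $(t_0,0)$, and the last residual there equals $\tau$. Start at this point, whose objective value is at most $F_{[2M]}(1,0)=3/2$.

A local minimizer with $F\le3/2<M$ has the first $2M$ samples as inliers. By Theorem 3.1(ii) its inlier set cannot be $[2M]$, so it minimizes $F_{[m]}$. Consider
$$w=t_0-\frac{\delta a}{2M+\delta},\qquad b=\frac\delta{2M}.$$
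For large $M$, the first $2M$ residuals are $\delta(w+a\mp1)/(2M)\in(0,\delta)$, and the last lies in $(\delta,\tau)$. Substitution gives $\nabla F_{[m]}=0$. The Hessian there is positive definite, so this is the unique minimizer. Its last slack is
$$\sigma_m=\frac{\delta a^2}{2M+\delta}+\frac\delta{2M}=\Big(1+\frac{\delta^2}4+o(1)\Big)\frac\delta m<\frac{2\delta}m.$$
If (2) holds for this sample, differentiation at $t=0$ gives $\alpha_m=-1$. Taking $t=\kappa$ then gives $\kappa\le2\sigma_m<4\delta/m$. Since P-stationary points are local minimizers, the claim follows. □

### A.9. Proof of Theorem 5.1

We first embed sums of convex and concave hinges in (1). Let $A$ and $B$ be disjoint index sets, and let $a_j(z)=\langle v_j,z\rangle+c_j$, $j\in A\cup B$, be $N\ge1$ affine functions on $\mathbb R^D$ with integer coefficients. Put $C:=N+\sum_j(\|v_j\|_1+|c_j|)$. For $B'\subseteq B$, define
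$$\Psi_{B'}(z):=\frac12\|z\|^2+\sum_{j\in A}a_j(z)_++\sum_{j\in B'}a_j(z),\qquad\Psi:=\min_{B'\subseteq B}\Psi_{B'}.$$

Set $\gamma=1$, $\rho=1/(4N)$, $\varepsilon=1/(4C)$ and $M=256N^2$. Let $\chi_j=1$ on $A$ and $\chi_j=0$ on $B$. The dataset in $\mathbb R^{1+D}$ consists of

- $M$ copies each of the *anchors* $((\rho,0),1)$ and $((-\rho,0),-1)$;
- one sample $\big((\rho(\chi_j-\varepsilon^2c_j),-\varepsilon v_j),1\big)$ for each $j\in A\cup B$.

All feature vectors have norm at most one. Write $w=(t/\rho,\varepsilon z)$, and start at $(t,z,b)=(1,0,0)$.

**Lemma A.1.** *Let $(t,z,b)$ solve this instance of (LM).*

*(a) If $\delta=0$, then $z$ is a local minimizer of $\Psi$.*

*(b) Let $\delta=1/(400C^6)$ and $B':=\{j\in B:h_j<\tau\}$, and let $z'$ minimize $\Psi_{B'}$. Then $a_j(z')<1$ for $j\in B'$, and $a_j(z')>-1$ for $j\in B\setminus B'$.*

**Proof.** The regularizer is $8N^2t^2+\varepsilon^2\|z\|^2/2$. The anchors have residuals $h_\pm=1-t\mp b$, and
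$$h_j=1-b-t\chi_j+\varepsilon^2(tc_j+\langle v_j,z\rangle).$$
The starting value is at most $9N^2$. Thus $t^2\le9/8$ and $\ell_{th}(h_\pm)\le9/256$. It follows that $h_\pm\le1/8$ and $t\ge7/8$.

The point minimizes $F_{S(w,b)}$. Hence there are $p_\pm\in\partial\varphi(h_\pm)$ and $p_j\in[0,1]$ with
$$16N^2t=M(p_++p_-)+\sum_jp_j(\chi_j-\varepsilon^2c_j),\qquad M(p_+-p_-)+\sum_jp_j=0,\qquad z=-\sum_jp_jv_j.$$
So $|2Mp_\pm-16N^2t|\le3N$, while $14N^2\le16N^2t\le17N^2$. Therefore $0<p_\pm<1$, which forces $h_\pm\in[0,\delta]$. We obtain
$$0\le1-t\le\delta,\qquad|b|\le\delta/2,\qquad\|z\|_\infty\le C,\qquad\varepsilon^2|tc_j+\langle v_j,z\rangle|\le1/16.$$
In particular, $h_j<\tau$ on $A$ and $h_j>\delta$ on $B$.

Now freeze $t$ and $b$. Then $h_j=\varepsilon^2(a_j(z)+r_j)$ on $A$ and $h_j=\tau+\varepsilon^2(a_j(z)+r_j)$ on $B$, where
$$r_j=\begin{cases}\varepsilon^{-2}h_+-(1-t)c_j,&j\in A,\\-\varepsilon^{-2}(b+\delta/2)-(1-t)c_j,&j\in B.\end{cases}$$
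These constants satisfy $|r_j|\le17C^2\delta$. Dividing $F$ by $\varepsilon^2$ shows that $z$ locally minimizes
$$\frac12\|z\|^2+\sum_{j\in A}\varepsilon^{-2}\varphi\big(\varepsilon^2(a_j(z)+r_j)\big)+\sum_{j\in B}\min\{a_j(z)+r_j,0\}.\tag{10}$$
For $\delta=0$ this function is $\Psi$, which proves (a).

For (b), replace the last sum in (10) by $\sum_{j\in B'}a_j(z)$. Up to a constant, the result is a convex majorant of (10) that touches it at $z$, so $z$ minimizes it. Since $|\varphi(u)-u_+|\le\delta/2$, the new function differs from $\Psi_{B'}$ by at most $25C^3\delta$ everywhere. Strong convexity gives $\frac12\|z-z'\|^2\le50C^3\delta$, and so $\|z-z'\|\le1/(2C)$. Hence
$$|a_j(z')-a_j(z)-r_j|\le\tfrac12+\tfrac{17}{400}<1.$$
For $j\in B$, we have $a_j(z)+r_j<0$ exactly when $j\in B'$. This proves (b). □

**Membership in PLS.** Take the subsets $S\subseteq[m]$ as feasible solutions, with costs $f_S(w_S)$. These costs are computable in polynomial time, as in A.6. They are rationals of polynomial length, so scaling and rounding turns them into integers while preserving strict inequalities.

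Let $S_0:=S(w^0,b^0)$. If $S$ costs more than $S_0$, its neighbor is $S_0$. Otherwise its neighbor is $S\triangle\{i\}$, where $i$ is the first index with slack at most $2\eta$ at $(w_S,b_S(w_S))$, if there is one. Every move lowers the cost, by Lemma 3.1. A set with no neighbor yields a solution of (LM), by Theorem 3.1.

**PLS-hardness.** Given a graph with positive integer edge weights, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex [21]. Let the graph have vertex set $[d]$, edge set $\mathcal E\ne\emptyset$ and weights $\omega_e$. For a cut $s\in\{\pm1\}^d$, moving vertex $i$ gains
$$\Gamma_i(s)=\sum_{e=\{i,k\}\in\mathcal E}\omega_es_is_k.$$
We construct a linear program whose solution selects a vertex of largest gain.

For each pair $(i,e)$, name the endpoints of $e$ as $j(i,e)$ and $k(i,e)$, with $j(i,e)=i$ whenever $i\in e$. Put $\omega_{ie}:=\omega_e$ if $i\in e$ and $\omega_{ie}:=2\omega_e$ otherwise. For $z=(\pi,u)$, of dimension $D=d+d|\mathcal E|$, define
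$$Z:=\Big\{(\pi,u):\ \sum_i\pi_i=1,\ \ |u_{ie}|\le\pi_i\text{ for all }i,e\Big\},$$
$$W(s,z):=\sum_{i=1}^d\Big[i\pi_i+d\sum_{e}\omega_{ie}\big(u_{ie}(s_{j(i,e)}-2s_{k(i,e)})-2\pi_i\big)\Big].$$
Write $W(s,z)=\beta_0(z)+\sum_{j=1}^ds_j\beta_j(z)$, where $\beta_0,\dots,\beta_d$ are integer linear forms.

An extreme point of $Z$ has $\pi_i=1$ and $u_{ie}=\pm1$ for one index $i$ and all $e$, with all other entries zero. For this $i$, the unique best choice of signs is $u_{ie}=-s_{k(i,e)}$, and it gives
$$W=i+d\,\Gamma_i(s)-2d\sum_{e=\{j,k\}}\omega_es_js_k.$$
These values are distinct modulo $d$. Thus $W(s,\cdot)$ has a unique maximizer $z(s)$ on $Z$, and every other extreme point is worse by at least one. The index $i$ selected by $z(s)$ maximizes $\Gamma_i(s)$, and
$$s_i\beta_i(z(s))=-d\,\Gamma_i(s).\tag{11}$$

Let $\Lambda:=2(|\mathcal E|+1)$ and $Q_s(z):=\frac12\|z\|^2-\Lambda W(s,z)$. Every extreme point $\tilde z$ has squared norm $|\mathcal E|+1$, so $\langle\nabla Q_s(z(s)),\tilde z-z(s)\rangle\ge0$. Hence $z(s)$ minimizes $Q_s$ on $Z$.

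Describe $Z$ by the inequalities $\pm u_{ie}-\pi_i\le0$ and $\pm(\sum_i\pi_i-1)\le0$, written as $q_l(z)\le0$. Their coefficients lie in $\{0,\pm1\}$. Choose Lagrange multipliers at $z(s)$ supported on linearly independent constraints. By Cramer's rule, they are at most $P:=D!\,(1+\Lambda U)$, where $U$ is the sum of the absolute coefficients of $\beta_0,\dots,\beta_d$. Therefore $z(s)$ minimizes $Q_s+P\sum_l(q_l)_+$ over $\mathbb R^D$, for every $s$.

Let $L:=-\Lambda(\beta_0-\sum_{j=1}^d\beta_j)$, and let $c$ be the sum of its absolute coefficients, so that $L+c\ge0$ on $Z$. Apply the embedding with the functions $Pq_l$ and $L+c$ indexed by $A$, and with $a_j:=-2\Lambda\beta_j$ for $j\in B=[d]$. Choose $\delta$ as in Lemma A.1(b). The instance has polynomial length.

Given a solution of (LM), put $s_j:=1$ for $j\in B'$ and $s_j:=-1$ otherwise. Then
$$\Psi_{B'}\ge Q_s+P\sum_l(q_l)_++c,$$
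with equality on $Z$. Hence $z'=z(s)$. As $a_j(z(s))$ is an integer, Lemma A.1(b) gives $s_j\beta_j(z(s))\ge0$ for every $j$. By (11), the largest gain is nonpositive, so $s$ is a locally optimal cut. This proves (i).

**Strong NP-hardness for $\delta=0$.** It is NP-complete to decide whether an unweighted graph $([d],\mathcal E)$ has a cut with more than $k$ edges, where $0\le k\le|\mathcal E|$ [22]. For $z=(z_0,\dots,z_d)$, put
$$\psi(z):=k(z_0)_++|\mathcal E|\sum_{i=1}^d\big[(-z_i)_++(z_i-z_0)_+\big]-\sum_{\{i,j\}\in\mathcal E}|z_i-z_j|.$$
Since $-|u|=\min\{u,0\}+\min\{-u,0\}$, the function $\Psi=\frac12\|z\|^2+\psi$ has the form required by the embedding. All numerators and denominators in the resulting instance are polynomially bounded. Note that $\psi$ is positively homogeneous.

Suppose that every cut has at most $k$ edges. On the cube $[0,(z_0)_+]^d$, the convex function $\sum_{\{i,j\}\in\mathcal E}|z_i-z_j|$ is maximal at a corner, so it is at most $k(z_0)_+$. Projection onto this cube moves $z_i$ by at most $(-z_i)_++(z_i-z_0)_+$. Hence $\psi\ge0$ everywhere. Shrinking any nonzero $z$ then lowers $\Psi$, so zero is the only local minimizer.

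Suppose instead that some cut has more than $k$ edges. Its indicator vector, together with $z_0=1$, gives $\psi<0$. Small positive multiples of this point have $\Psi<0$, so zero is not a local minimizer.

By Lemma A.1(a), any solution of (LM) has $z\ne0$ exactly when the graph has a cut with more than $k$ edges. A solution exists because each of the finitely many functions $F_S$ attains its minimum. This proves (ii). □
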